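\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\irank}{\operatorname{rank}_{\Z_+}}
\newcommand{\cone}{\operatorname{cone}}

\title{\textbf{NP-Completeness of Rank-Two Nonnegative Integer Matrix Factorization with $3\times 3$ Inputs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Nonnegative integer matrix factorization refines Nonnegative Matrix Factorization (NMF) by requiring integer entries in both factors. Over the reals, every nonnegative matrix of rank two has a nonnegative factorization of inner dimension two. Over the integers this can fail, and the complexity of recognizing when it does has been open. In this paper, we prove that the problem is NP-complete, even for $3\times3$ matrices with positive entries and no common divisor. The proof views a factorization as a sector enclosing the data columns, and shows that integrality of the associated oblique projection is a quadratic congruence. We then classify every fixed inner dimension $k\ge2$: the problem is NP-complete for $(k+1)\times(k+1)$ matrices written in binary, and polynomial for matrices of any size written in unary. In contrast, if one factor may have mixed signs, a smallest integer factorization can be found in polynomial time at every rank. Finally, we give an exact rank-two algorithm whose expected running time is subexponential in the bit length of the entries when they have no common divisor.
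\end{abstract}

\section{Introduction}

Nonnegative Matrix Factorization (NMF) writes each column of a data matrix as an additive mixture of a few nonnegative parts \cite{lee2001}. When the data are counts, it is natural to ask that the parts and the mixing weights be counts too. The smallest number of parts in an exact factorization of this kind is the \emph{nonnegative integer rank}, one of the semiring ranks studied since the 1980s \cite{gregory1983}.

Over the reals, the case of two parts is elementary. The columns of a nonnegative matrix of rank two lie in a planar sector, and the two extreme columns generate all the others \cite{thomas1974,cohen1993}. However, the resulting weights are usually fractional, and an integer factorization with two parts need not exist. Deciding whether it exists is the \emph{rank-two problem}. Gouveia and Wiebe \cite{gouveia2026} recast it as a search for generators of lattice points in a rational cone, reduced it to $3\times3$ matrices, and gave an algorithm that performs well in their tests. To our knowledge, neither an algorithm polynomial in the bit length nor a hardness result was known. They also point to exact computation beyond rank two as an open direction.

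In this work, we show that the rank-two problem is NP-complete, already for $3\times3$ matrices. The same holds for every fixed inner dimension $k\geq2$ and matrices of size $(k+1)\times(k+1)$, which is the smallest size at which the answer can be negative. The hardness comes from the number of digits in the entries, and it must: we also give a pseudo-polynomial algorithm for every fixed $k$.

Earlier hardness results concern different regimes. Exact real NMF is NP-hard when $k$ is part of the input \cite{vavasis2009}, but polynomial for fixed $k$ \cite{arora2012,moitra2016}. For $0/1$ matrices the nonnegative integer rank is the biclique partition number, which is likewise NP-hard in general \cite{jiang1993} and polynomial for fixed $k$ \cite{chandran2016}. Vandaele \cite{vandaele2026} recently proved that the best real rank-two nonnegative \emph{approximation} is strongly NP-hard to compute. In all of these hardness results the size of the matrix grows.

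A related geometric step appears in Lu's treatment of semi-NMF \cite{lu2025}, where only the coefficient matrix must be nonnegative. Lu first fixes the subspace of the factorization. Inside it, he uses extreme pairs and oblique projections to construct a simplicial cone around the data. Such a cone exists when the nonzero columns lie in an open half-space, as Gillis and Kumar had shown by a rank-one change of basis \cite{gillis2015}. In Theorem~\ref{thm:semi} we carry this enclosing-cone idea to lattices, and use none of the optimality claims of \cite{lu2025}. If the cone may be widened freely, integrality costs nothing. If it must also stay in the nonnegative orthant, each of its edges is confined to a window, and we show that these windows can encode a subset-sum problem. The arithmetic device, one binary choice of a root for each prime power, is due to Manders and Adleman \cite{manders1978}. What is new is its realization by the factorizations of a $3\times3$ matrix.

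Section 2 states the problem and proves the complexity results. Section 3 gives the rank-two algorithm, Section 4 works through a small family of instances, and Section 5 concludes.

\section{Problem Formulation and Main Results}

Let $\Z_+$ denote the nonnegative integers, and let $X\in\Z_+^{m\times n}$ have largest entry $N$. We seek
\[
X=WH,\qquad W\in\Z_+^{m\times k},\quad H\in\Z_+^{k\times n},
\]
and write $\irank(X)$ for the least possible $k$. Integers are written in binary unless stated otherwise, and $\mathrm{poly}$ denotes a polynomial in the input length. We call the entries of $X$ \emph{coprime} if their greatest common divisor is $1$. Hermite and Smith normal forms, with their unimodular transformations, are computable in polynomial time \cite{kannan1979}.

Two elementary facts will be used. First, a nonnegative integer matrix of rank one equals $wh^T$ with nonnegative integer vectors $w,h$: take for $w$ the primitive vector on the ray of its columns. Hence $\irank(X)$ is the least number of such matrices with sum $X$. We call an unordered pair of them with sum $X$ a \emph{splitting} of $X$. Second, all entries of $W$ and $H$ may be taken to be at most $N$. This is automatic for each nonzero term $wh^T$, and in a zero term we may set both vectors to zero. In particular, for fixed $k$, deciding whether $\irank(X)\le k$ is in NP.

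Our question is how hard this decision is. We begin with its geometric form for rank two, which is essentially the reformulation in \cite{gouveia2026}. Let $\Pi$ be the plane spanned by the columns of $X$, and put
\[
\Lambda=\Pi\cap\Z^m,\qquad K=\Pi\cap\R_+^m .
\]
Let $\Gamma\subseteq\Lambda$ be the lattice generated by the columns, and let $P\subseteq K$ be the sector generated by them.

\begin{lemma}\label{lem:sector}
Let $X\in\Z_+^{m\times n}$ have rank two. Then $\irank(X)=2$ if and only if some lattice $L$ with $\Gamma\subseteq L\subseteq\Lambda$ has a basis $w_1,w_2$ such that $P\subseteq\cone(w_1,w_2)\subseteq K$.
\end{lemma}

\begin{proof}
If $X=WH$ with inner dimension two, the columns of $W$ span $\Pi$ and so lie in $\Lambda\cap K$. The lattice they generate contains $\Gamma$ because $H$ is integral, and their cone contains $P$ because $H\ge0$. Conversely, such a basis consists of nonnegative integer vectors, and every column of $X$ has nonnegative integer coordinates in it.
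\end{proof}

In semi-NMF the outer constraint $K$ is absent. The enclosing cone can then be widened by unimodular steps, and the real answer of \cite{gillis2015} remains valid over the integers.

\begin{theorem}\label{thm:semi}
Let $X\in\Z^{m\times n}$ have rank $r\geq1$, and let $k$ be the least inner dimension of a factorization $X=WH$ with $W\in\Z^{m\times k}$ and $H\in\Z_+^{k\times n}$. If some linear functional is positive on all nonzero columns of $X$, in particular if $X\ge0$, then $k=r$. Otherwise $k=r+1$. A factorization attaining $k$ can be computed in polynomial time.
\end{theorem}

\begin{proof}
Use the Hermite normal form to write $X=UV$ with $U\in\Z^{m\times r}$ and $V\in\Z^{r\times n}$. If the functional exists, linear programming gives a primitive $y\in\Z^r$ with $y^Tv\ge1$ for every nonzero column $v$ of $V$. Complete $y^T$ to a unimodular matrix $E$ with first row $y^T$. Add $\max_{i,j}|(EV)_{ij}|$ times the first row of $E$ to every other row. The resulting matrix $F$ is unimodular and $FV\ge0$, so we take $W=UF^{-1}$ and $H=FV$.

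If the functional does not exist, prepend a row of ones to $V$ and a zero column to $U$, and apply the same step with $E$ the identity. This gives inner dimension $r+1$. Inner dimension $r$ is impossible, since $W$ would have a left inverse $W^\dagger$, and $\mathbf 1^TW^\dagger$ would be positive on all nonzero columns of $X$.
\end{proof}

We now restore the outer constraint. Let $\beta,h,\mu,a$ be positive integers with
\begin{equation}\label{eq:param}
\gcd(\beta,h)=1,\qquad 2h<\beta,\qquad \mu\le a,
\end{equation}
and define the $3\times3$ matrix
\begin{equation}\label{eq:X}
X=UV,\qquad
U=\begin{pmatrix}1&0\\0&1\\-\mu&a+1\end{pmatrix},\qquad
V=\begin{pmatrix}h&2h+\beta&\beta^2a\\ \beta&2\beta&\beta^2\mu\end{pmatrix}.
\end{equation}
The next lemma describes all of its splittings.

\begin{lemma}\label{lem:gadget}
The matrix \eqref{eq:X} has rank two and positive coprime entries. Its splittings are in bijection with the integers $x$ satisfying
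\begin{equation}\label{eq:cong}
x(x-h)\equiv0\pmod\beta,\qquad 0\le x\le h,\qquad
\frac a\mu\le 1+\frac x\beta\le\frac{a+1}\mu .
\end{equation}
\end{lemma}

\begin{proof}
Call $p/q$ the \emph{slope} of a vector $(p,q)^T$ with $q\ne0$. A nonzero $b\in\R^2$ satisfies $Ub\ge0$ exactly when its second coordinate is positive and its slope lies in $[0,(a+1)/\mu]$. The columns of $V$ have positive second coordinates, and by \eqref{eq:param} their slopes are
\[
\frac h\beta<\frac h\beta+\frac12<\frac a\mu .
\]
These lie strictly inside that interval, so $X$ is positive. It contains the coprime entries $h$ and $\beta$, and its leading $2\times2$ minor is $-\beta^2$, so its rank is two.

Suppose that $b_1,b_2$ have positive second coordinates and slopes $s_1<s_2$. Then the two requirements that $Ub_1,Ub_2\ge0$ and that $\cone(b_1,b_2)$ contain the columns of $V$ are together equivalent to
\begin{equation}\label{eq:windows}
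0\le s_1\le\frac h\beta,\qquad \frac a\mu\le s_2\le\frac{a+1}\mu .
\end{equation}
To express integrality, write
\[
V=MV_0,\qquad
M=\begin{pmatrix}\beta&h\\0&\beta\end{pmatrix},\qquad
V_0=\begin{pmatrix}0&1&\beta a-h\mu\\1&2&\beta\mu\end{pmatrix}.
\]
Both $U$ and $V_0$ have a unimodular leading $2\times2$ block. Hence $U$ has an integer left inverse and $V_0$ has an integer right inverse.

1. \emph{From a splitting to a root.} Let $X=X_1+X_2$ be a splitting. Since $\rank X=2$, the row and column spaces of $X_i$ lie in those of $X$. Thus $X_i=UR_iV_0$ for a unique $2\times2$ matrix $R_i$. It has rank one, it is integral by the preceding remark, and $R_1+R_2=M$.

Write $R_iV_0=b_ic_i^T$, where $b_i$ is a nonzero column of $R_iV_0$. From $X_i\ge0$ we get $Ub_i\geq0$ and then $c_i\ge0$. So the columns of $V=b_1c_1^T+b_2c_2^T$ lie in $\cone(b_1,b_2)$. The slopes of $b_1,b_2$ differ because $\rank V=2$, and we label the summands so that $s_1<s_2$. Then \eqref{eq:windows} holds, and \eqref{eq:param} gives $s_2-s_1>1/2$.

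The matrix $R_2M^{-1}$ is the oblique projection onto the line of $b_2$ along the line of $b_1$. We determine it from the integer entries
\begin{equation}\label{eq:R}
R_2=\begin{pmatrix}\beta+x&y\\ z&u\end{pmatrix},\qquad
R_1=\begin{pmatrix}-x&h-y\\-z&\beta-u\end{pmatrix}.
\end{equation}
The equations $\det R_2=\det R_1=0$ are equivalent to
\begin{equation}\label{eq:det}
yz=(\beta+x)u,\qquad hz=\beta(x+u).
\end{equation}
Since $\gcd(\beta,h)=1$, the second equation gives $\beta\mid z$.

The first column of $R_i$ is a multiple of $b_i$, whose second coordinate is nonzero. If $z=0$, both first columns would therefore vanish, although their sum is $(\beta,0)^T$. Hence $z\neq0$, and
\[
s_1=\frac xz,\qquad s_2=\frac{\beta+x}z,\qquad \frac\beta z=s_2-s_1>\frac12 .
\]
So $0<z<2\beta$, which forces $z=\beta$. Now \eqref{eq:det} gives
\begin{equation}\label{eq:solved}
z=\beta,\qquad u=h-x,\qquad y=\frac{(\beta+x)(h-x)}\beta .
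\end{equation}
Integrality of $y$ is the congruence in \eqref{eq:cong}, and \eqref{eq:windows} gives the inequalities in \eqref{eq:cong}. By \eqref{eq:solved}, the integer $x$ determines the splitting.

2. \emph{From a root to a splitting.} Let $x$ satisfy \eqref{eq:cong}, and define $R_1,R_2$ by \eqref{eq:R} and \eqref{eq:solved}. They are integral, their sum is $M$, and they are singular by \eqref{eq:det}. Their first columns show that their ranges are spanned by $b_1=(x,\beta)^T$ and $b_2=(\beta+x,\beta)^T$. The slopes of these vectors satisfy \eqref{eq:windows}.

Write $R_iV_0=b_ic_i^T$. Then $V=b_1c_1^T+b_2c_2^T$ is the expansion of the columns of $V$ in the basis $b_1,b_2$, so $c_1,c_2\ge0$. Also $Ub_1,Ub_2\geq0$. Hence $UR_1V_0$ and $UR_2V_0$ form a splitting of $X$, and step 1 applied to it returns $x$.
\end{proof}

Choosing $\beta$ with many prime factors now gives the main result.

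\begin{theorem}\label{thm:main}
Deciding whether $\irank(X)\le2$ is NP-complete, even for $3\times3$ matrices of rank two with positive coprime entries. For every fixed $k\ge2$, deciding whether $\irank(X)\le k$ is NP-complete for $(k+1)\times(k+1)$ matrices of rank $k$.
\end{theorem}

\begin{proof}
Membership in NP was noted above. We reduce from \textsc{Subset Sum}, which is NP-complete \cite{karp1972}. An instance consists of positive integers $\omega_1,\dots,\omega_\ell$ and $t$. It asks whether $\omega(S):=\sum_{i\in S}\omega_i$ equals $t$ for some $S\subseteq[\ell]=\{1,\dots,\ell\}$.

Put $\mu=4\omega([\ell])+4$. Let $p_i$ be the $i$th prime, and let $q_i$ be the least power of $p_i$ with $q_i\ge2\ell\mu$. Let $\nu_i$ be the least integer that is at least $2\omega_iq_i/\mu$ and is not divisible by $p_i$. Two consecutive integers cannot both be divisible by $p_i$, so
\[
0\le\frac{\mu\nu_i}{q_i}-2\omega_i<\frac{2\mu}{q_i}\le\frac1\ell .
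\]
With $\sigma(S)=\sum_{i\in S}\nu_i/q_i$, it follows that
\begin{equation}\label{eq:approx}
2\omega(S)\le\mu\,\sigma(S)<2\omega(S)+1\qquad\text{for every }S\subseteq[\ell].
\end{equation}
Define
\[
\beta=\prod_{i=1}^\ell q_i,\qquad h=\beta\,\sigma([\ell]),\qquad a=\mu+2t .
\]
Since $q_i<2\ell\mu p_i$, these integers have polynomial length and are computable in polynomial time. We have $h\equiv\nu_i\beta/q_i\pmod{q_i}$, so no $p_i$ divides $h$. By \eqref{eq:approx}, $\sigma([\ell])<1/2$. Thus \eqref{eq:param} holds, and we output the matrix \eqref{eq:X}.

We now solve \eqref{eq:cong}. The prime $p_i$ cannot divide both $x$ and $x-h$. Hence $\beta\mid x(x-h)$ exactly when, for every $i$, either $x\equiv0$ or $x\equiv h\pmod{q_i}$. By the Chinese remainder theorem there are exactly $2^\ell$ such classes modulo $\beta$. The integer
\[
x_S=\beta\,\sigma(S)
\]
is congruent to $h$ modulo $q_i$ for $i\in S$, and to $0$ for $i\notin S$. It also satisfies $0\le x_S\le h<\beta$. So the numbers $x_S$ are distinct, and they are exactly the solutions of the first two conditions in \eqref{eq:cong}.

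For $x=x_S$, the third condition reads $2t\le\mu\,\sigma(S)\le2t+1$. By \eqref{eq:approx}, this holds if and only if $\omega(S)=t$. Lemma~\ref{lem:gadget} therefore puts the splittings of $X$ in bijection with the solutions of the \textsc{Subset Sum} instance. This proves the first statement.

For $k>2$, take the block diagonal matrix with blocks $X$ and $I_{k-2}$, which has size $k+1$ and rank $k$. The support of a nonnegative rank-one summand is a combinatorial rectangle inside the support of the whole matrix. It therefore lies in the block $X$ or is a single diagonal entry of $I_{k-2}$. The nonnegative integer rank is thus $\irank(X)+k-2$.
\end{proof}

Neither size can be lowered. The case $k=1$ is a rank computation, and a matrix with at most $k$ rows or at most $k$ columns always has $\irank\le k$. Since the reduction preserves the number of solutions, counting the splittings of a $3\times3$ matrix is also as hard as counting the solutions of \textsc{Subset Sum}.

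The next theorem shows that large entries are essential, whatever the size and ordinary rank of $X$. Guessing a few rows and columns of the factors is a familiar device \cite{arora2012,moitra2016,chandran2016}. The point here is that the remaining integer choices can be made independently of one another.

\begin{theorem}\label{thm:unary}
For fixed $k$, one can decide whether $\irank(X)\le k$, and find a factorization if one exists, in time $(N+1)^{2k^2+k}\,\mathrm{poly}$. In particular, the problem is polynomial when the entries are written in unary.
\end{theorem}

\begin{proof}
Let $r=\rank X$. We may assume $1\le r\le k$. Fix index sets $I,J$ such that the $r\times r$ submatrix $X_{IJ}$ is invertible. Then $X_{ij}=X_{iJ}X_{IJ}^{-1}X_{Ij}$ for all $i,j$.

Run through all pairs $A,B\in\{0,\dots,N\}^{k\times k}$. Let $A_0$ consist of the first $r$ rows of $A$, and $B_0$ of the first $r$ columns of $B$. For each $i$, search $\{0,\dots,N\}^k$ for a row vector $w_i$ in the row space of $A$ with $w_iB_0=X_{iJ}$. For each $j$, search the same set for a column vector $h_j$ in the column space of $B$ with $A_0h_j=X_{Ij}$. If all searches succeed, assemble $W$ and $H$ from the vectors found, and accept if $WH=X$. This takes the stated time and accepts only valid factorizations.

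Suppose that $X=W^*H^*$ is a factorization of inner dimension $k$ with entries in $\{0,\dots,N\}$. The rows of $W^*$ indexed by $I$ are independent. Extend them, by further rows of $W^*$ and then by zero rows, to a $k\times k$ matrix $A$ with the same row space as $W^*$. Build $B$ from the columns of $H^*$ in the same way, starting with $J$. For this pair all searches succeed, because the rows of $W^*$ and the columns of $H^*$ qualify.

Moreover, $\rank(AB)=\rank(W^*H^*)=r$, and the leading block $A_0B_0=X_{IJ}$ of $AB$ is invertible. Hence $AB=(AB_0)X_{IJ}^{-1}(A_0B)$. Taking linear combinations of rows and of columns gives
\[
w_ih_j=(w_iB_0)X_{IJ}^{-1}(A_0h_j)=X_{iJ}X_{IJ}^{-1}X_{Ij}=X_{ij},
\]
whichever vectors the searches returned. So the procedure accepts.
\end{proof}

\section{Algorithm}

For rank two, Lemma~\ref{lem:sector} involves two choices: the lattice $L$ and a basis of it. We show that the second choice is easy, because it suffices to widen one sector as far as $K$ allows. Call a basis $v,w$ of a lattice $L\subseteq\Lambda$ \emph{reduced} if $v,w\in K$ and neither $v-w$ nor $w-v$ lies in $K$. The following lemma is a form of the classical fact that Farey intervals do not cross.

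\begin{lemma}\label{lem:reduced}
Let $v,w$ be a reduced basis of $L$, and let $v',w'\in K$ be any basis of $L$. If $\cone(v,w)$ contains a point interior to $\cone(v',w')$ in $\Pi$, then $\cone(v',w')\subseteq\cone(v,w)$.
\end{lemma}

\begin{proof}
Use coordinates $(\xi,\eta)$ in which $v=(1,0)$, $w=(0,1)$ and $L=\Z^2$. Every nonzero point of $K$ has $\xi+\eta>0$. Otherwise one of its coordinates, say $\eta$, is negative, and adding $-(\xi+\eta)v$ gives $|\eta|(v-w)\in K$, a contradiction.

Order the rays of $K$ by $\rho=\eta/(\xi+\eta)$, so that $\cone(v,w)$ corresponds to $0\le\rho\le1$. Label the other basis so that $\rho(v')<\rho(w')$. The hypothesis gives $\rho(w')>0$ and $\rho(v')<1$. Suppose that $\rho(v')<0$. Then $v'=(p,-q)$ with integers $p>q\ge1$, and $w'=(r,s)$ with integers satisfying $s\ge1$ and $r+s\ge1$. Their determinant is
\[
ps+qr=(p-q)s+q(r+s)\ge2,
\]
which is impossible for a basis of $\Z^2$. Hence $\rho(v')\ge0$. Exchanging the two coordinates gives $\rho(w')\le1$.
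\end{proof}

Let $d_1\mid d_2$ be the nonzero invariant factors of $X$. Thus $d_1$ is the greatest common divisor of the entries, and $d_1d_2$ is that of the $2\times2$ minors. The Smith normal form provides a basis $e_1,e_2$ of $\Lambda$ such that $d_1e_1,d_2e_2$ is a basis of $\Gamma$. Algorithm~\ref{alg:widen} widens a sector in each candidate lattice.

\begin{algorithm}
\caption{Widening an integer sector}
\label{alg:widen}
\begin{algorithmic}
\STATE \textbf{Input:} $X\in\Z_+^{m\times n}$ of rank two, and the prime factorization of $d_2$
\STATE \textbf{Initialize:} compute $e_1,e_2$, and let $c$ be the sum of two independent columns of $X$
\FORALL{positive divisors $\alpha\mid d_1$ and $\delta\mid d_2$, and integers $0\le\gamma<\alpha$}
  \STATE Let $L$ be the lattice with basis $\alpha e_1,\ \gamma e_1+\delta e_2$
  \STATE Let $v$ be the primitive vector of $L$ on the ray through $c$
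  \STATE Complete $v$ to a basis $v,w$ of $L$ by the extended Euclidean algorithm
  \STATE Add to $w$ the least nonnegative integer multiple of $v$ that makes it nonnegative
  \WHILE{one of $v,w$ is entrywise at least the other}
    \STATE Subtract from it the largest integer multiple of the other that keeps it nonnegative
  \ENDWHILE
  \STATE Set $W=(v\ \ w)$ and solve $WH=X$
  \IF{$H$ is nonnegative and integral}
    \STATE \textbf{Output:} $W,H$; \textbf{terminate}
  \ENDIF
\ENDFOR
\STATE \textbf{Output:} $\irank(X)>2$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg:widen} solves the rank-two problem in time $d_1\tau(d_1)\tau(d_2)\,\mathrm{poly}$, where $\tau$ counts positive divisors. For matrices with coprime entries, the problem has a zero-error randomized algorithm with expected time $N^{O(1/\log\log N)}\,\mathrm{poly}$, with no factorization supplied.
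\end{theorem}

\begin{proof}
A coordinate that vanishes on $c$ vanishes on two independent columns, and hence on all of $\Pi$. So adding a multiple of $v$ does make $w$ nonnegative, and the initial basis has polynomial length.

Each subtraction preserves a nonnegative basis of $L$ and enlarges its cone, so the cone always contains $c$. Since each multiple is maximal, the two vectors are modified alternately. Read backwards, their coordinate sums grow at least as fast as the Fibonacci numbers. The inner loop therefore reaches a reduced basis after polynomially many steps. The number of triples $(\alpha,\delta,\gamma)$ is at most $d_1\tau(d_1)\tau(d_2)$, which gives the time bound.

Every factorization that is output is valid. Conversely, suppose that $\irank(X)=2$, and take $L,w_1,w_2$ from Lemma~\ref{lem:sector}. The Hermite basis of $L$ has the form $\alpha e_1,\gamma e_1+\delta e_2$ with $0\le\gamma<\alpha$. The inclusion $\Gamma\subseteq L$ gives $\alpha\mid d_1$ and $\delta\mid d_2$, so $L$ is on the list. The point $c$ is interior to $P$ and hence to $\cone(w_1,w_2)$. By Lemma~\ref{lem:reduced}, the reduced basis computed for $L$ satisfies
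\[
P\subseteq\cone(w_1,w_2)\subseteq\cone(v,w).
\]
Thus $H\ge0$, and $H$ is integral because $\Gamma\subseteq L$.

For coprime entries, $d_1=1$ and $d_2\le N^2$. The last statement follows from two known bounds: $\tau(d)\le d^{O(1/\log\log d)}$ \cite[Theorem 317]{hardy2008}, and an integer $d$ can be completely factored in expected time $\exp\bigl(O(\sqrt{\log d\,\log\log d})\bigr)$ \cite{lenstra1992}.
\end{proof}

In the $3\times3$ instances of Theorem~\ref{thm:main}, $d_2$ divides $\beta^2$, whose prime factors are the first $\ell$ primes. These instances therefore stay hard when the factorization of $d_2$ is supplied. Their difficulty lies in the choice of the lattice $L$.

\section{Experiments}

We illustrate the construction on a family small enough to check by hand. All calculations are exact, and the proofs do not depend on them. Taking $\beta=35$ and $h=\mu=12$ in \eqref{eq:X} gives
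\[
X_a=\begin{pmatrix}12&59&1225a\\35&70&14700\\35a-109&70a-638&14700\end{pmatrix}.
\]
The roots of $x(x-12)\equiv0\pmod{35}$ in $[0,12]$ are $0,5,7,12$. Table~\ref{tab:ranks} lists the integers allowed by the last condition in \eqref{eq:cong}, the root among them, and the least inner dimension in three factorization models.

\begin{table}[htbp]
\centering
\caption{Least Inner Dimension of $X_a$ in Three Models}
\label{tab:ranks}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$a$ & Window for $x$ & Root & Real NMF & Integer semi-NMF & Integer NMF\\
\hline
13 & $3,4,5$ & 5 & 2 & 2 & 2\\
14 & $6,7,8$ & 7 & 2 & 2 & 2\\
15 & $9,10,11$ & none & 2 & 2 & 3\\
16 & $12,13,14$ & 12 & 2 & 2 & 2\\
17 & $15,16,17$ & none & 2 & 2 & 3\\
\hline
\end{tabular}
\end{table}

The first two models do not react to the position of the window, while the third detects whether it contains a root. For $a=14$, the root $x=7$ gives the slopes $1/5$ and $6/5$, and the factorization
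\[
\begin{pmatrix}12&59&17150\\35&70&14700\\381&342&14700\end{pmatrix}
=\begin{pmatrix}1&6\\5&5\\63&3\end{pmatrix}
\begin{pmatrix}6&5&98\\1&9&2842\end{pmatrix}.
\]

Next, we trace Algorithm~\ref{alg:widen} on the lattice generated by these two basis vectors. The sum of the first two columns of $X_{14}$ is $v=(71,105,723)^T$. It is primitive in this lattice, and $w=(7,10,66)^T$ completes it to a basis. The first step replaces $v$ by $v-10w=(1,5,63)^T$. The second replaces $w$ by $w-v=(6,5,3)^T$. The basis is now reduced, and it is the one displayed above.

\section{Conclusion}

In this work, we carried the enclosing-cone view of semi-NMF to integer lattices in Theorem~\ref{thm:semi}, and we determined the complexity of nonnegative integer factorization at every fixed inner dimension. With a sign constraint on one factor, the cone can be widened freely and the problem is polynomial. With sign constraints on both factors, the integrality of a single oblique projection encodes \textsc{Subset Sum}, and the rank-two problem is NP-complete for $3\times3$ matrices. For every fixed $k\ge2$ the problem is NP-complete in binary and polynomial in unary.

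Future work could ask whether the factor $d_1$ in Theorem~\ref{thm:alg} can be removed, which would give a subexponential algorithm for all rank-two inputs. Our results also leave open whether an integer factorization of bounded inner dimension can be found in polynomial time when one of inner dimension two is known to exist.

\end{document}
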